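# Perturbed soft thresholding for inverse problems with sparse solutions: A short convergence proof, with an application to ΨDONet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubba, Galinier, Lassas, Prato, Ratti and Siltanen proved that a discretized and perturbed version of the Iterative Soft Thresholding Algorithm (ISTA) recovers a sparse solution of an injective linear equation with an error proportional to the noise level. From this they deduced the convergence of their network ΨDONet. We give short, self-contained proofs of both results. The argument rests on one inequality, which compares a single step of ISTA with the exact solution. It needs neither a convergence rate for regularized minimizers nor a convergence theorem for ISTA. It also gives an explicit number of iterations, an error constant independent of the discretization, and a sharper dependence of the expected loss on the noise.

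## 1 Introduction

Many imaging problems, limited-angle tomography among them, lead to a linear equation whose operator is injective but has no bounded inverse. If the unknown is sparse in an orthonormal basis, a standard reconstruction method is ISTA [10]. A finite number of its iterations can be regarded as a neural network [14]. Bubba et al. [7] showed that, for a wavelet basis and a convolutional normal operator, this network is convolutional, and they obtained ΨDONet by training part of its filters.

The convergence theory of [7] consists of a deterministic $O(\delta)$ estimate for perturbed ISTA at noise level $\delta$ [7, Theorem 2.6], and of its consequence for the expected loss of the optimal network [7, Proposition 4.3]. The later work [6] refers back to this analysis. The original proof passes through the minimizer of a discretized $\ell^1$-penalized functional. The distance from that minimizer to the exact solution is bounded by adapting the variational source condition of Flemming and Gerth [11] to the discretization. The distance from the iterates to the minimizer is bounded by [3, Theorem 25], which rests on Hoffman's error bound and the Kurdyka–Łojasiewicz inequality (see [4] for another approach to linear convergence). A perturbation estimate completes the proof.

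Here we compare the iterates directly with the exact solution. One step of ISTA either contracts the error or leaves an error of size $O(\delta)$. This follows from a few lines of Hilbert space algebra, and it replaces the first two parts of the original proof together with the results they quote. For the network, a Lipschitz bound replaces the splitting into small and large noise and the associated tail and fourth-moment estimates.

The ingredients have precedents. The idea that injectivity suffices, because the adjoint has dense range, is due to [11], in a more general Banach space setting; see also [5, 13]. Our Lemma 3.1 is an elementary version of it, shaped like the robust null space property [12]. The first computation in Proposition 3.2 is the quadratic case of the usual proximal gradient inequality (cf. [2, Lemma 2.3]). Geometric convergence up to a tolerance is known under restricted strong convexity [1], for learned ISTA under incoherence [8], and for a restarted primal-dual method under approximate sharpness [9]. Valkonen [15, Section 6.1] studies forward-backward iterates as a regularization method under a strong source condition. Our treatment of the perturbation is that of [7, Appendix B]. The contribution of this note is to combine these ideas so that no cited result is needed in the convergence proofs.

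Section 2 fixes the setting. Section 3 proves the deterministic theorem and Section 4 the result on the network. Section 5 concludes, and an appendix justifies two side remarks.

## 2 Theoretical background

### 2.1 Sparse solutions and discretization

Let $A:X\to Y$ be a bounded injective linear operator between real Hilbert spaces. We identify $X$ with $\ell^2$ through an orthonormal basis, so our $A$ is the operator $AW^*$ of [7]. We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_1$ for the $\ell^1$ norm, and $e_i$ for the unit vectors. The unknown $w^\dagger$ is supported in a finite set $S$, and the datum $m\in Y$ satisfies $\|m-Aw^\dagger\|\le\delta$.

Let $P_p$ be the orthogonal projection onto $W_p=\operatorname{span}\{e_1,\dots,e_p\}$, and let $Q_q$ be the orthogonal projection onto a $q$-dimensional subspace $Y_q\subset Y$. Put
$$B=Q_qAP_p,\qquad K=B^*B .$$
As in [7], we fix $c_0>0$, $c_p,c_q\ge0$ and $L>0$, and assume throughout that
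$$\lambda=c_0\delta,\qquad \|w^\dagger-P_pw^\dagger\|\le c_p\delta,\qquad \|(I-Q_q)A\|\le c_q\delta,\qquad L\ge\|K\|. \tag{2.1}$$
By Pythagoras' theorem,
$$\|Ah\|^2\le\|Bh\|^2+c_q^2\delta^2\|h\|^2\qquad\text{for } h\in W_p. \tag{2.2}$$
Since $A$ is injective, the number $s_p=\min\{\|Ah\|:h\in W_p,\ \|h\|=1\}$ is positive.

### 2.2 ISTA and its perturbation

Soft thresholding is defined by $[\mathcal S_\beta(y)]_i=\operatorname{sign}(y_i)\max\{|y_i|-\beta,0\}$. Checking each coordinate shows that $\mathcal S_\beta$ is nonexpansive and that $z=\mathcal S_\beta(y)$ satisfies
$$y=z+\beta\xi,\qquad\text{where } |\xi_i|\le1 \text{ and } \xi_iz_i=|z_i| \text{ for all } i. \tag{2.3}$$
For a bounded operator $Z$ on $\ell^2$, set
$$\mathcal T_Z(w)=\mathcal S_{\lambda/L}\Big(w-\frac1LZw+\frac1LB^*m\Big),\qquad \mathcal T=\mathcal T_K .$$
Given $w^{(0)}\in W_p$ and $Z$ with $\|Z-K\|\le\rho$, the exact and the perturbed iterates are
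$$w^{(n)}=\mathcal T^n(w^{(0)}),\qquad w_\rho^{(n)}=\mathcal T_Z^n(w^{(0)}).$$
The map $\mathcal T$ sends $W_p$ into itself. It is nonexpansive on $\ell^2$ because $0\le I-K/L\le I$. We denote by $M$ any upper bound for $\|w^{(0)}\|+\|w^\dagger\|$.

### 2.3 On the number of iterations

The iteration stops at an integer $N\ge\log_a\delta$, so that $a^N\le\delta$. We allow two choices of $a\in(0,1)$.

**(a)** The explicit value $a=\exp(-s_p^2/(2L))$.

**(b)** Any $a$ for which there are $\hat w$ and $c_3$ with $\|w^{(n)}-\hat w\|\le c_3a^n$ for all $n\ge1$.

Choice (b) is the meaning of the symbols $a$ and $c_3$ in the statement of [7, Theorem 2.6], where the existence of such a pair is taken from [3]. We cover every such pair, and so obtain that statement as it stands. We never need its existence, since choice (a) is always available.

## 3 ISTA and the exact solution

### 3.1 A one-step inequality

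We first express injectivity as an estimate.

**Lemma 3.1.** *There is $\gamma\ge0$, depending only on $A$ and $S$, such that*
$$2\sum_{i\in S}|h_i|\le\tfrac14\|h\|+\gamma\|Ah\|\qquad\text{for all } h\in\ell^2 .$$

*Proof.* Since $A$ is injective, $A^*$ has dense range. Choose $y_i\in Y$ with $\sum_{i\in S}\|e_i-A^*y_i\|\le\frac18$. The identity $h_i=\langle e_i-A^*y_i,h\rangle+\langle y_i,Ah\rangle$ gives the claim with $\gamma=2\sum_{i\in S}\|y_i\|$. ∎

From now on $\delta$ is small, in the sense that
$$0<\delta<1,\qquad 4\gamma c_q\delta\le1. \tag{3.1}$$
We also set
$$v=P_pw^\dagger,\qquad \kappa=\frac{(1+c_p\|A\|+c_0\gamma)^2}{c_0},\qquad R=M+\kappa .$$

**Proposition 3.2.** *Let $w\in W_p$, and let $h=w-v$ and $g=\mathcal T(w)-v$ be the errors before and after one step. Then*
$$L\|g\|^2+\lambda\big(\|g\|-\kappa\delta\big)\le L\|h\|^2-\|Bh\|^2 . \tag{3.2}$$

*Proof.* Put $\eta=m-Av$. Then $\|\eta\|\le(1+c_p\|A\|)\delta$ and $B^*m=Kv+B^*\eta$. Hence (2.3), with $z=\mathcal T(w)$, reads
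$$Lg+\lambda\xi=(LI-K)h+B^*\eta . \tag{3.3}$$
Since $LI-K$ is positive semidefinite,
$$2\langle(LI-K)h,g\rangle\le L\|h\|^2-\|Bh\|^2+L\|g\|^2-\|Bg\|^2 .$$
Taking the inner product of (3.3) with $2g$ therefore gives
$$L\|g\|^2+2\lambda\langle\xi,g\rangle\le L\|h\|^2-\|Bh\|^2+2\|\eta\|\|Bg\|-\|Bg\|^2 . \tag{3.4}$$
For $i\notin S$ we have $g_i=z_i$, so $\xi_ig_i=|g_i|$. For $i\in S$ we have $\xi_ig_i\ge-|g_i|$. By Lemma 3.1, and then by (2.2) and (3.1),
$$\langle\xi,g\rangle\ge\|g\|_1-2\sum_{i\in S}|g_i|\ge\tfrac34\|g\|-\gamma\|Ag\|\ge\tfrac12\|g\|-\gamma\|Bg\| .$$
Insert this in (3.4) and collect the terms containing $Bg$ on the right. They add up to
$$2(\|\eta\|+\gamma\lambda)\|Bg\|-\|Bg\|^2\le(\|\eta\|+\gamma\lambda)^2\le\lambda\kappa\delta,$$
which proves (3.2). ∎

### 3.2 A convergence estimate

The second term of (3.2) is positive unless the new error is already at most $\kappa\delta$. This observation controls the exact iterates.

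**Proposition 3.3.** *We have $\|w^{(n)}\|\le2R$ for all $n$. If $N\ge\log_a\delta$, then $\|w^{(N)}-v\|\le C\delta$, where $C=R+c_q^2R^2/c_0$ in case (a) and $C=c_3+\kappa$ in case (b).*

*Proof.* Let $x_n=\|w^{(n)}-v\|$. By (3.2), $x_{n+1}\le\max\{x_n,\kappa\delta\}$. Since $x_0\le M$, it follows that $x_n\le R$ and $\|w^{(n)}\|\le2R$.

In case (a), (2.2) gives $\|B(w^{(n)}-v)\|^2\ge s_p^2x_n^2-c_q^2\delta^2R^2$. As $C\ge\kappa+c_q^2R^2/c_0$, inequality (3.2) yields
$$Lx_{n+1}^2+\lambda(x_{n+1}-C\delta)\le(L-s_p^2)x_n^2\le La^2x_n^2 .$$
Thus $x_{n+1}\le\max\{ax_n,C\delta\}$, and by induction $x_N\le\max\{a^NR,C\delta\}=C\delta$.

In case (b), the limit $\hat w$ lies in $W_p$ and is a fixed point of the continuous map $\mathcal T$. For $w=\hat w$ we have $g=h$, so (3.2) gives $\|\hat w-v\|\le\kappa\delta$. Hence $x_N\le c_3a^N+\kappa\delta\le C\delta$. ∎

Adding the perturbation, we arrive at [7, Theorem 2.6] with an explicit constant.

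**Theorem 3.4.** *Let $A$ be injective, let $w^\dagger$ be finitely supported, and let $\|m-Aw^\dagger\|\le\delta$. Assume (2.1), and let $\delta$ be small enough for (3.1). Choose $a$ by (a) or (b), and let $N\ge\log_a\delta$ and $\|Z-K\|\le\rho\le\delta/N$. Then*
$$\|w_\rho^{(N)}-w^\dagger\|\le c_5\delta,\qquad c_5=2R(e^{1/L}-1)+C+c_p .$$

*Proof.* Let $d_n=\|w_\rho^{(n)}-w^{(n)}\|$. Since $\mathcal T$ is nonexpansive and $\|\mathcal T_Z(w)-\mathcal T(w)\|\le\rho\|w\|/L$,
$$d_{n+1}\le d_n+\frac\rho L\|w_\rho^{(n)}\|\le d_n+\frac\rho L(d_n+2R).$$
As $d_0=0$, we get $d_N+2R\le2R(1+\rho/L)^N\le2Re^{\delta/L}$. By convexity of the exponential, $d_N\le2R(e^{1/L}-1)\delta$. Now add $\|w^{(N)}-v\|\le C\delta$ and $\|v-w^\dagger\|\le c_p\delta$. ∎

In case (a), the condition on $N$ reads $N\ge2Ls_p^{-2}\ln(1/\delta)$. For fixed constants in (2.1) and fixed $M$, the constant $c_5$ is then independent of $p$, $q$, $N$, $\delta$ and the noise. In case (b) it can depend on them only through $c_3$, as in [7].

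The next two remarks are not used in any proof. They are justified in Appendix A.

**Remark 3.5.** The number $\gamma$ plays the role of the constant $c_1$ that [7] takes from [11]. Although $c_1$ is listed in [7] as depending on the size of the support, the proof of [11, Corollary 2] uses the last index of the support. Some dependence on the position of the support is unavoidable: for $w^\dagger=e_i$ one needs $c_5\ge c_0/(\|A\|\|Ae_i\|)$, which is unbounded in $i$ when $A$ is compact.

**Remark 3.6.** For severely ill-posed problems $s_p$ can be very small. Theorem 3.4 also holds with $N\ge\log_a\delta$ replaced by $N\ge5LR/(c_0\delta)$, and with $C=\max\{2\kappa,c_0/L\}$. This number of iterations involves neither $p$ nor $q$.

## 4 ΨDONet: formulation and expected loss

### 4.1 The network

Fix $p$. The network $f_\theta$ of [7] maps a datum $m$ to
$$f_\theta(m)=\mathcal T_{K^{(N)}}\circ\dots\circ\mathcal T_{K^{(1)}}(w^{(0)}),$$
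where the $p\times p$ matrices $K^{(n)}$, extended by zero to $\ell^2$, are determined by $\theta\in\Theta$. Step lengths and thresholds may be trained as well. As in [7, Section 4.2], only one property of the architecture matters: some $\theta_0\in\Theta$ reproduces perturbed ISTA, that is,
$$K^{(n)}=Z\ \text{ for all } n,\qquad \|Z-K\|\le\delta/N . \tag{4.1}$$

For completeness we recall why ΨDONet has this property (cf. [7, Proposition 3.1]). Suppose $A^*A$ has a convolution kernel, and fix two wavelet subbands of scales $j$ and $j'$. Let $\hat\jmath=\max\{j,j'\}$. By translation invariance, the entry of $G=P_pA^*AP_p$ between the offsets $k$ and $k'$ depends only on $2^{-j'}k'-2^{-j}k$. It therefore has the form $F(2^{\hat\jmath-j'}k'-2^{\hat\jmath-j}k)$. So this block of $G$ acts by upsampling by $2^{\hat\jmath-j}$, convolving with $F$, and downsampling by $2^{\hat\jmath-j'}$.

ΨDONet trains the central entries of these filters, and leaving them unchanged gives $Z=G$. Moreover,
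$$\|G-K\|=\|(I-Q_q)AP_p\|^2\le c_q^2\delta^2 .$$
Thus (4.1) holds whenever $c_q^2N\delta\le1$. In particular, it holds for small $\delta$ and $N=\lceil\log_a\delta\rceil$ with $a$ from (a).

### 4.2 Convergence in mean square

Let $w^\dagger$ have any probability distribution on $\mathcal B=\{w\in W_p:\|w\|_1\le C_{\mathcal B}\}$, and let $\epsilon\sim N(0,\sigma^2I_q)$ be independent noise in $Y_q$. The optimal parameter $\theta^*$ minimizes
$$\mathcal L(\theta)=\mathbb E\,\|f_\theta(Bw^\dagger+\epsilon)-w^\dagger\|^2 .$$
We use Theorem 3.4 with $S=\{1,\dots,p\}$, $c_p=0$ and $M=\|w^{(0)}\|+C_{\mathcal B}$, and only for the exact data $m=Aw^\dagger$. In case (b), the pair $(a,c_3)$ is taken to be common to all $w^\dagger\in\mathcal B$, as in [7]. A single constant $c_5$ then serves for all of $\mathcal B$.

**Proposition 4.1.** *Assume (2.1), (3.1), (4.1), $N\ge\log_a\delta$ and $\delta+c_q^2\delta^2\le s_p^2/2$. Then, for every $\sigma\ge0$,*
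$$\mathcal L(\theta^*)^{1/2}\le c_5\delta+\frac{2\sqrt p\,\|A\|}{s_p^2}\,\sigma . \tag{4.2}$$
*In particular, there is $\sigma_1>0$, depending only on $A$, $p$ and $c_q$, such that for $0<\sigma\le\sigma_1$ and $\delta=\sigma^{1/3}$ the smallness conditions on $\delta$ hold and*
$$\mathcal L(\theta^*)\le(c_5+1)^2\delta^2 .$$

*Proof.* By (2.1) and (2.2), the eigenvalues of $K$ on $W_p$ lie in $[s_p^2-c_q^2\delta^2,L]$. Since $\|Z-K\|\le\delta$, the norm of $I-Z/L$ on $W_p$ is at most $1-s_p^2/(2L)$.

Run $f_{\theta_0}$ on the two data $Bw^\dagger+\epsilon$ and $Aw^\dagger$, and let $\Delta_n$ be the distance between the outputs of the $n$-th layer. The images of the two data under $B^*$ differ by $B^*\epsilon$. Hence $\Delta_0=0$ and
$$\Delta_{n+1}\le\Big(1-\frac{s_p^2}{2L}\Big)\Delta_n+\frac1L\|B^*\epsilon\| ,$$
so $\Delta_N\le2s_p^{-2}\|B^*\epsilon\|$. Theorem 3.4, applied to the exact datum, now gives
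$$\|f_{\theta_0}(Bw^\dagger+\epsilon)-w^\dagger\|\le c_5\delta+2s_p^{-2}\|B^*\epsilon\| .$$
We have $\mathbb E\|B^*\epsilon\|^2=\sigma^2\operatorname{tr}K\le p\|A\|^2\sigma^2$ and $\mathcal L(\theta^*)\le\mathcal L(\theta_0)$. Thus (4.2) follows from Minkowski's inequality. If $\sigma=\delta^3$, the last term of (4.2) is at most $\delta$ once $2\sqrt p\,\|A\|\delta^2\le s_p^2$. ∎

The second assertion is [7, Proposition 4.3], without the additional restriction of $\sigma$ in terms of $q$ imposed there. Estimate (4.2) also allows the choice $\delta=\sigma$. For fixed $p$, with $a$ from (a) and $q$, $N$ chosen for this $\delta$, it gives $\mathcal L(\theta^*)=O(\sigma^2)$ in place of $O(\sigma^{2/3})$.

## 5 Conclusions

The convergence of perturbed ISTA follows from the density of the range of $A^*$ and the one-step inequality (3.2). That inequality bounds the iterates, locates every fixed point, and gives geometric decay of the error down to the noise level. The convergence of ΨDONet requires only one further geometric series. As in [7], the latter result concerns the minimizer of the expected loss, and it does not address training on a finite sample.

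## Appendix A. Proof of Remarks 3.5 and 3.6

*Remark 3.5.* Take $w^\dagger=e_i$ with $i\le p$, $m=Ae_i$ and $Z=K$. Let $w^{(0)}$ minimize $\frac12\|Bw-Q_qm\|^2+\lambda\|w\|_1$ on $W_p$. The optimality condition says that $w^{(0)}$ is a fixed point of $\mathcal T$, so every iterate has the error $h=w^{(0)}-e_i$. By (3.2), $\|h\|\le\kappa\delta<1$ for small $\delta$. Hence we may take $M=3$, and $w_i^{(0)}>0$, so that $\xi_i=1$. The $i$-th component of (3.3), with $g=h$ and $\eta=0$, gives
$$c_0\delta=-\langle Be_i,Bh\rangle\le\|Ae_i\|\,\|A\|\,\|h\| ,$$
which is the claimed lower bound. ∎

*Remark 3.6.* Let $b=\lambda/L$ and $C=\max\{2\kappa,c_0/L\}$. If $x_{n+1}>C\delta$, then $x_{n+1}>2\kappa\delta$ and $x_{n+1}>b$, so (3.2) gives
$$x_n^2\ge x_{n+1}^2+\tfrac12bx_{n+1}\ge\big(x_{n+1}+\tfrac15b\big)^2 .$$
Thus $x_{n+1}\le\max\{x_n-b/5,\,C\delta\}$ for all $n$, and $x_N\le C\delta$ once $N\ge5R/b$. The proof of Theorem 3.4 then applies unchanged. ∎
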